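# Two-Sided Synthesis for Bounded Two-Clock Parametric Timed Automata without Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter synthesis for parametric timed automata (PTAs) asks for the values of the timing parameters under which a goal location is reachable. Integer-complete procedures terminate on bounded PTAs, but they give no bound on the volume that they miss. We consider PTAs with two clocks and any number of parameters ranging over a closed bounded box. We restrict attention to *tie-free* runs, in which no two timeouts expire at the same instant and no timeout expires with value zero. Equality guards are allowed, and if all constraints are strict then every run is tie-free.

In this setting we prove that backward analysis terminates at every real valuation. This yields an algorithm that splits the domain into polyhedra that reach the goal, polyhedra that are safe, and an unknown part of relative volume at most $\varepsilon$. For a fixed automaton it runs in time polynomial in $1/\varepsilon$. We also prove that rational valuations are dense in the safe set, and that the existence of a safe valuation is decidable in doubly exponential space.

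The hypotheses cannot simply be dropped. With ties, no such splitting need exist. With three clocks, the safe set can be non-empty and have no rational point. With four clocks, the existence of a real safe valuation is undecidable.

## 1. Introduction

Timed automata [AD94] model systems whose correctness depends on delays. Parametric timed automata (PTAs) [AHV93] leave some of these delays unspecified, so that one can ask which values make a system correct. Most questions of this kind are undecidable [And19].

One therefore looks for terminating procedures that compute most of the answer. André, Lime and Roux [ALR26] give such procedures for bounded parameter domains. They end with a further objective: to compute a set of good valuations and a set of bad ones, leaving an arbitrarily small set of unknown valuations between them. The goal of this work is to achieve this for reachability in two-clock PTAs with any number of parameters, for runs that do not rely on simultaneous timeouts.

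### 1.1. Related work

Whether some valuation reaches a given location is decidable for one clock and undecidable for three [AHV93], even with a single parameter [Mil00, BBLS15]. With strict constraints only, it is undecidable for five clocks [Doy07]. The dual question, whether some valuation *avoids* the location, is undecidable for three clocks and bounded rational parameters (see [And19, Sections 3.2 and 3.4]). Positive results are known when each parameter occurs only as a lower bound or only as an upper bound [HRSV02].

For two parametric clocks, reachability is decidable in discrete time with one integer parameter [BO14, GH21]. Tan and Wang [TW26] recently proved it undecidable with two clocks and two unbounded integer parameters. We know of no earlier error bound for synthesis, and no decision procedure for safety, that covers two clocks with equality guards and arbitrarily many rational parameters.

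Bounded integer parameters are treated symbolically in [JLR15]. The algorithms of [ALR26] return polyhedra that are sound for rational valuations and contain every integer solution.

We borrow several ideas. Treating the difference of two clocks as a counter goes back to [AHV93] and is developed in [HOW12, BO14]. Discarding runs that depend on exact coincidences is the idea behind the robust semantics of [GHJ97], although we keep exact timeouts. Our termination argument starts from the observation that a moving interval can be cut at only finitely many places. This is the mechanism of Imanishi's theorem for systems of isometries [Ima79, GLP94], and we need a directed and quantitative form of it. Diophantine bounds on interval lengths appear in [Bos88], and sign-preserving rational approximation in [FT87].

### 1.2. Contribution

Call a valuation *safe* if no tie-free run (Definition 2.3) reaches the goal. For two-clock PTAs over a closed bounded box, we prove the following.

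1. **Two-sided synthesis** (Theorem 4.1). From $N$ steps of backward analysis we compute finite unions of polyhedra of reaching valuations and of safe valuations. Every real valuation is classified for $N$ large enough. The unclassified volume is $O(N^{-1/e})$, for an explicit $e$ depending on the automaton.
2. **Deciding safety** (Theorem 4.3). The safe set is compact and is a union of rational polytopes. If it is non-empty, it contains a rational valuation of explicitly bounded denominator. Its emptiness is decidable in 2-EXPSPACE, and in EXPSPACE for a fixed number of parameters.

These are statements about the ordinary semantics whenever ties are not needed to reach the goal, for instance when all constraints are strict. Tie-free runs remain expressive: the accepting runs in the undecidability proof of [TW26] are tie-free. Section 5 shows what fails with ties or with more clocks.

### 1.3. Comparison with [ALR26]

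The algorithms of [ALR26] handle any number of clocks, all runs, and three properties. Their precision is increased by rescaling the constants, but nothing says which scale suffices. We treat only tie-free reachability with two clocks. For it, we certify both answers, bound the unknown volume, and bound the scale at which a safe valuation must appear if one exists.

### 1.4. Outline

Section 2 gives the definitions. Section 3 proves that backward analysis stabilises and bounds how long this takes. Section 4 derives the two main theorems. Section 5 presents the counterexamples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Parameters, forms and faces

Fix parameters $p_1,\dots,p_d$ with $d\ge1$. A *valuation* is a point $v\in\mathbb R^d$. The *denominator* of a rational valuation is the least common denominator of its coordinates. The parameter domain is a box $D=\prod_i[a_i,b_i]$ with integers $0\le a_i<b_i$.

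A *form* is an affine function of the parameters with integer coefficients. Its *height* is the largest absolute value of a coefficient, the constant one included. For an integer $n\ge1$, let
$$\delta_v(n)=\min\{\,|f(v)| : f\text{ a form of height at most }n,\ f(v)\ne0\,\}.$$
Then $0<\delta_v(n)\le1$, and $\delta_v$ is non-increasing.

Two valuations lie in the same *$n$-face* if every form of height at most $n$ has the same sign (negative, zero or positive) at both. Each $n$-face is a rational convex polyhedron.

**Lemma 2.1.** Let $n\ge\max(d,b_1,\dots,b_d)$. Then $D$ is a union of $n$-faces. The closure of each of these faces is a polytope whose vertices are rational, with denominator at most $n^{2d}$. For fixed $d$, these faces and a rational point in each can be listed in time polynomial in $n$.

*Proof.* The box $D$ is defined by forms of height at most $n$. A vertex is the unique common zero of $d$ such forms, so by Cramer's rule its denominator is at most $d!\,n^d\le n^{2d}$. The faces are those of an arrangement of at most $(2n+1)^{d+1}$ hyperplanes, which can be constructed in polynomial time in fixed dimension [EOS86]. ∎

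### 2.2. Parametric timed automata

A *clock constraint* is a conjunction of inequalities $\xi\bowtie f$, where $\xi$ is a clock, $f$ is a form and ${\bowtie}\in\{<,\le,\ge,>\}$. An equality abbreviates two inequalities.

**Definition 2.2.** A *bounded PTA* $\mathcal A$ consists of a finite set $L$ of locations, an initial location $\ell_0$, a finite set of clocks, a domain $D$, a clock constraint $\mathit{Inv}(\ell)$ for each location, and finitely many edges $(\ell,\gamma,Y,\ell')$. Here the guard $\gamma$ is a clock constraint and $Y$ is a set of clocks to be reset.

Fix $v$. A *timed path* is a finite sequence of consecutive edges with non-decreasing firing times. Clocks grow at rate 1, and an edge sets the clocks of $Y$ to 0. The edge *checks* the inequalities of $\gamma$ and $\mathit{Inv}(\ell)$ before its reset, and those of $\mathit{Inv}(\ell')$ after it.

A *run* starts in $\ell_0$ with all clocks at 0, checks $\mathit{Inv}(\ell_0)$ at time 0, and follows a timed path, with all checks satisfied. Since invariants are convex, this is the usual dense-time semantics.

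### 2.3. Tie-free runs

**Definition 2.3.** A *timeout* is a pair $(\xi,f)$ of a clock and a form that is not identically zero. It *expires* at time $t$ if some inequality $\xi\bowtie f$ checked at time $t$ holds with equality. A run or timed path is *tie-free* if at most one timeout expires at any given time, and every expiring timeout $(\xi,f)$ has $f(v)>0$.

Several edges may fire at the same time. Constraints such as $\xi\le0$ involve no timeout and are unrestricted.

Let $G\subseteq L$ be a set of goal locations. We write $\mathit{Reach}$ for the set of $v\in D$ under which a tie-free run reaches $G$, and $\mathit{Safe}=D\setminus\mathit{Reach}$.

**Remark 2.4.** These sets have their ordinary meaning whenever every valuation that reaches $G$ does so by some tie-free run. Each of the following conditions makes all runs tie-free.

- All guards and invariants are strict.
- There are no invariants, every edge resets a clock and requires all clocks to be positive, and the non-strict inequalities of each guard concern a single timeout.

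In [TW26, Theorem 1], each edge tests one clock for equality and all delays of an accepting run are positive. Those runs are therefore tie-free. So with two clocks it is undecidable whether some unbounded integer valuation has a tie-free run to $G$.

### 2.4. Computation problems

> **Two-sided synthesis.**
> Input: a bounded PTA, a set $G$ of locations and a rational $\varepsilon>0$.
> Problem: compute finite unions of polyhedra, one inside $\mathit{Reach}$ and one inside $\mathit{Safe}$, that leave uncovered a volume of at most $\varepsilon\operatorname{vol}(D)$.

> **Safety emptiness.**
> Input: a bounded PTA and a set $G$ of locations.
> Problem: is $\mathit{Safe}$ empty?

The second problem is the tie-free version of AG-emptiness, also called EF-universality [And19]. Integers in the input are written in binary.

## 3. Backward analysis with two clocks

In Sections 3 and 4, $\mathcal A$ has two clocks $x$ and $y$. We first note that the unknown set cannot always be empty.

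**Example 3.1.** Let $D=[0,1]$. Two locations $\ell_0,\ell_1$ are joined in both directions by edges with guard $x=p$ that reset $x$. An edge with guard $y=1\wedge0<x<p$ leads from $\ell_1$ to the goal. Then
$$\mathit{Reach}=\bigcup_{k\text{ odd}}\Big(\frac1{k+1},\frac1k\Big).$$
A union of $s$ intervals inside $\mathit{Reach}$ meets at most $s$ of these components, so it misses a length of at least $1/(4s+2)$. Two-sided synthesis therefore needs $\Omega(1/\varepsilon)$ polyhedra here.

### 3.1. Rounds

Add two locations $\ell_{\rm in}$ and $\ell_{\rm fin}$ without invariants, and make $\ell_{\rm in}$ initial. Add unguarded edges, resetting both clocks, from $\ell_{\rm in}$ to $\ell_0$ and from each goal location to $\ell_{\rm fin}$.

A tie-free run to $G$ exists if and only if there is a tie-free run to $\ell_{\rm fin}$ whose first delay is positive. In one direction, wait in $\ell_{\rm in}$, follow the given run, and take the last edge at once, which only repeats checks just made. In the other direction, delete the first and last edges. From now on $L$ includes the two new locations.

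We use the following notation.

- $T$ is the set of forms occurring in $\mathcal A$, together with $0$.
- $F=\{f-f':f,f'\in T\}$, and $F_k$ is the set of sums of $k$ elements of $F$. Thus $F=-F$ and $F_k\subseteq F_{k+1}$. We write $F(v)$ and $F_k(v)$ for the sets of values at $v$.
- $H\ge1$ is an integer bounding the heights in $F$.
- $M\ge1$ is an integer with $|f(v)|<M$ for all $f\in T$ and $v\in D$.
- $B=\max(6H,\,3|L|M,\,d,\,b_1,\dots,b_d)$ and $g=2|L||F|^2$.

Both $g$ and $\log B$ can be taken polynomial in the size of $\mathcal A$.

For $z\in\mathbb R$, let $(\ell,z)$ denote the state with location $\ell$, $x=\max(-z,0)$ and $y=\max(z,0)$. So $z=y-x$, and one clock is zero.

**Definition 3.2.** A *round* from $(\ell,z)$ is a tie-free timed path from this state such that:

- all its checks hold and its first delay is positive;
- it resets a clock at its last firing time, and at no earlier time.

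A round ends in a state $(\ell',z')$. Its *shape* consists of its sequence of edges, their grouping by firing time, and the set of checks that hold with equality.

A concatenation of rounds from $(\ell_{\rm in},0)$ is a tie-free run. Conversely, take a tie-free run to $\ell_{\rm fin}$ with positive first delay. It splits into rounds if we cut it after all edges of each firing time at which a reset occurs.

Suppose that two positions of a round have the same location and the same set of clocks reset so far. Delete the edges between them and keep the other firing times. The remaining checks and the final state are unchanged, so we still have a round. The set of reset clocks takes at most three values along a round. Hence it suffices to consider the finitely many shapes with fewer than $3|L|$ edges.

For such a shape $\rho$ from $\ell$ to $\ell'$, let $R_\rho(v)$ be the set of pairs $(z,z')$ such that a round of shape $\rho$ leads from $(\ell,z)$ to $(\ell',z')$.

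**Lemma 3.3.** The relation $R_\rho(v)$ is defined, for all $v$, by one computable conjunction of comparisons of $0$, $z$, $z'$ and $z'-z$ with forms in $F$. Hence
$$R_\rho(v)=\{(z,z'):z\in I,\ z'-z\in J,\ z'\in K\}$$
for intervals $I,J,K$ whose finite endpoints lie in $F(v)$.

*Proof.* Let $s_x,s_y$ be the times of the last resets before the round, so that $z=s_x-s_y$. Let $t_1<\dots<t_r$ be the firing times. Besides this ordering, the shape imposes:

- $s_x<t_1$ and $s_y<t_1$;
- comparisons of $t_i$ with $s_\xi+f(v)$, where $f\in T$, for checks on clocks not yet reset;
- comparisons of $0$ with $f(v)$, for checks on clocks already reset and for the positivity of expiring timeouts.

Eliminate $t_1,\dots,t_{r-1}$ in this order by the Fourier–Motzkin method. When $t_i$ is eliminated, its lower bounds have the form $s_\xi+f(v)$. Its upper bounds have this form too, or equal $t_{i+1}$. Each new constraint is therefore a lower bound on $t_{i+1}$ of the same form, or compares $0$ or $z$ with a form in $F$.

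The constraints left on $t_r$ compare $t_r-s_x$ and $t_r-s_y$ with forms in $T$. If only $x$ is reset, these two quantities are $z'-z$ and $z'$. If only $y$ is reset, they are $-z'$ and $z-z'$. If both are reset, then $z'=0$ and we eliminate $t_r$ as well. ∎

The next lemma is where the absence of ties is needed.

**Lemma 3.4.** Let $(z,z')\in R_\rho(v)$. There is a continuous function $\psi$ on a neighbourhood of $(v,z)$ such that $\psi(v,z)=z'$ and $(\tilde z,\psi(\tilde v,\tilde z))\in R_\rho(\tilde v)$ throughout this neighbourhood.

*Proof.* Take a round realising $(z,z')$, with $s_x=0$ and $s_y=-z$. For $(\tilde v,\tilde z)$, put $\tilde s_x=0$ and $\tilde s_y=-\tilde z$. If no timeout expires at $t_i$, put $\tilde t_i=t_i$. Otherwise exactly one timeout $(\xi,f)$ does. Since $f(v)>0$, its equalities are checked before $\xi$ is reset. Putting $\tilde t_i=\tilde s_\xi+f(\tilde v)$ preserves them.

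Any other check that holds with equality compares a clock with the zero form. That clock has been reset in the round, since clocks not yet reset are positive. So this check is also preserved.

All remaining conditions are strict inequalities, and they persist near $(v,z)$. The final value is $\tilde t_r-\tilde s_y$, or $\tilde s_x-\tilde t_r$, or $0$, according to the shape. It is continuous in $(\tilde v,\tilde z)$. ∎

### 3.2. The backward sets

Let $C_k^v(\ell)$ be the set of $z$ such that $\ell_{\rm fin}$ can be reached from $(\ell,z)$ in at most $k$ rounds. We write $C_k$ for the family of these sets, omitting $v$ when it is fixed. Thus $C_0(\ell_{\rm fin})=\mathbb R$, the other sets $C_0(\ell)$ are empty, and
$$C_{k+1}(\ell)=C_k(\ell)\cup\bigcup_{\rho,U}\operatorname{pre}_\rho(U),\qquad \operatorname{pre}_\rho(U)=I\cap\big((K\cap U)-J\big).\tag{1}$$
Here $\rho$ ranges over the shapes from $\ell$ to any $\ell'$, and $U$ over the connected components of $C_k(\ell')$. If $C_k=C_{k+1}$, the sequence is constant from $k$ on. A valuation $v\in D$ is in $\mathit{Reach}$ exactly when $0\in C^v_k(\ell_{\rm in})$ for some $k$.

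If $U=(a,b)$ and the interval $V=\operatorname{pre}_\rho(U)$ is non-empty, then
$$\inf V=\max\big(\inf I,\ \max(a,\inf K)-\sup J\big),\qquad \sup V=\min\big(\sup I,\ \min(b,\sup K)-\inf J\big).\tag{2}$$
By Lemma 3.4, $V$ is open.

**Lemma 3.5.** For all $k$ and $\ell$:

1. the set $\{(v,z):z\in C_k^v(\ell)\}$ is open;
2. for $v\in D$, the set $C_k^v(\ell)$ is a finite union of open intervals, and the finite endpoints of its components lie in $F_{k+1}(v)\cap[-M,M]$;
3. the truth of "$0\in C_k^v(\ell_{\rm in})$" and of "$C_k^v=C_{k+1}^v$" depends only on the $(2k+4)H$-face of $v$.

*Proof.* Item 1 follows from Lemma 3.4 by induction on $k$.

In item 2, finiteness and membership in $F_{k+1}(v)$ follow from (1) and (2) by induction. If $z\ge M$, then $y$ exceeds every bound until it is reset. So the same timed paths are valid from all states $(\ell,z)$ with $z\ge M$, with the same equalities. The case $z\le-M$ is symmetric. Hence no endpoint lies outside $[-M,M]$.

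For item 3, compute $C_1,\dots,C_{k+1}$ by (1), representing endpoints by forms. This computation and the two final tests only compare elements of $F_{k+2}$. Their differences have height at most $(2k+4)H$. ∎

### 3.3. Stabilisation

Fix $v\in D$. A *germ* is a triple $(\ell,a,+)$ or $(\ell,a,-)$ with $a\in\mathbb R$. We say that $C_k$ *covers* $(\ell,a,+)$ if $(a,a+\epsilon)\subseteq C_k(\ell)$ for some $\epsilon>0$, and symmetrically for $(\ell,a,-)$. The point $a$ and its germs are *special* if $a\in F_2(v)$. There are at most $g$ special germs.

The key fact is that the iteration cannot keep growing for long without covering a new special germ.

**Lemma 3.6.** Let $k<k'$. Choose reals $w,\eta$ and an integer $m$ with
$$0<w\le\delta_v\big((2k+2)H\big),\qquad m\ge|L|(2M/w+1),\qquad 0<\eta\le\delta_v(mH).$$
Suppose that $C_{k'}\ne C_{k'-1}$, and that $C_k$ and $C_{k'}$ cover the same special germs. Then $k'-k\le4m^2/\eta$.

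*Proof.* *Step 1: for $k\le j\le k'$, every component of $C_j(\ell)$ has length at least $w$.*

For $j=k$, this follows from Lemma 3.5(2) and the choice of $w$. Assume it for some $j<k'$. A component of $C_{j+1}(\ell)$ contains either a component of $C_j(\ell)$ or a non-empty interval $V=\operatorname{pre}_\rho((a,b))$ from (1). Only the case of a bounded $V$ needs an argument.

If an endpoint of $V$ is special, then $V$ covers a special germ, which $C_k$ already covers. So $V$ meets a component of $C_k(\ell)$. The component of $C_{j+1}(\ell)$ that contains $V$ then contains that component too.

Otherwise, (2) gives $V=(a-\sup J,\ b-\inf J)$. Its length is at least $b-a\ge w$.

*Step 2: new endpoints form chains.*

A *left end* of $C_j$ is a pair $(\ell,a)$ where $a$ is a finite left endpoint of a component of $C_j(\ell)$. For $k<j\le k'$, call it *fresh at $j$* if $C_{j-1}$ does not cover $(\ell,a,+)$. In that case $a$ is not special. Right ends are treated symmetrically throughout.

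Let $(\ell,a)$ be fresh at $j$, with $j>k+1$. By (1), $a=\inf V$ for some $V=\operatorname{pre}_\rho(U)$, where $U=(a',b')$ is a component of $C_{j-1}(\ell')$. As $a$ is not special, (2) gives $a'>\inf K$ and $a=a'-\sup J$.

We claim that $(\ell',a')$ is fresh at $j-1$. If not, then for small $\epsilon>0$ the interval $U'=(a',a'+\epsilon)$ lies in $C_{j-2}(\ell')$ and in $K\cap U$. Both $U'-J$ and $I\supseteq V$ contain an interval $(a,a+\epsilon')$. So does their intersection $\operatorname{pre}_\rho(U')$, which lies in $C_{j-1}(\ell)$. This contradicts the freshness of $(\ell,a)$.

A left end that is fresh at $j$ therefore ends a chain $(\ell_i,a_i)_{k<i\le j}$, where $(\ell_i,a_i)$ is fresh at $i$ and $a_{i+1}-a_i\in F(v)$.

*Step 3: chains are short.*

Cover $[-M,M]$ by $\lfloor2M/w\rfloor+1$ disjoint half-open intervals of length $w$. A *slot* is a pair of a location and one of these intervals. There are at most $m$ slots, and each term of the chain lies in one.

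Suppose that terms $i<i'$ lie in the same slot. By Step 1, $(a_i,a_i+w)\subseteq C_i(\ell_i)$. Since term $i'$ is fresh, $a_{i'}\notin[a_i,a_i+w)$. Hence $a_{i'}<a_i$. If moreover $i'-i\le m$, then $a_i-a_{i'}$ is a positive value of a form of height at most $mH$, so it is at least $\eta$.

Cut the chain into consecutive blocks of $m+1$ terms. Each complete block has two terms in one slot; charge the block to that slot. The terms in a given slot decrease with time, by less than $w\le1$ in total. Each block charged to the slot accounts for a separate decrease of at least $\eta$. So there are fewer than $m/\eta$ complete blocks, and
$$j-k<(m+1)(m/\eta+1)\le(m+1)^2/\eta .$$

*Step 4: the remaining steps.*

Let $j\le k'$ with $j-k\ge(m+1)^2/\eta$. No end is fresh at $j$, so every left or right end of $C_j$ is also one of $C_{j-1}$. Moreover $C_j\neq C_{j-1}$, because $C_{k'}\neq C_{k'-1}$.

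Two distinct finite unions of open intervals have the same left and right ends only if they are $\emptyset$ and $\mathbb R$. A change from $\emptyset$ to $\mathbb R$ would cover a new special germ. So the number of ends decreases strictly at step $j$.

By Step 1, each slot holds at most one left end and one right end. There are thus at most $2m$ such steps. Since $m\ge2$ and $\eta\le 1$,
$$k'-k\le(m+1)^2/\eta+2m\le4m^2/\eta.$$
∎

For an integer $\tau\ge3$, put
$$e(\tau)=(5\tau^2)^{g+1}.$$

**Proposition 3.7.** Let $v\in D$.

1. The sequence $(C_k^v)_k$ is eventually constant.
2. Let $h\ge B$ and $\tau\ge3$ be integers. If $\delta_v(n)\ge n^{-\tau}$ for all integers $n\in[h,h^{e(\tau)}]$, then $C_N^v=C_{N+1}^v$ for all $N\ge h^{e(\tau)}$.

*Proof.* Put $k_0=0$. Let $k_{i+1}$ be the least $j>k_i$ such that either $C_j=C_{j-1}$, or $C_j$ covers a special germ that $C_{k_i}$ does not. By Lemma 3.6 with $k=k_i$, this index exists and
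$$k_{i+1}\le k_i+4m^2/\eta+1 .$$
The second alternative occurs at most $g$ times. So the sequence is constant from $k_{g+1}$ on, which proves item 1.

For item 2, put $n_i=h^{(5\tau^2)^i}$. We show that $k_i+1\le n_i$ for $i\le g+1$. This is clear for $i=0$. Assume it for some $i\le g$, and write $n=n_i\ge B$. Take
$$w=n^{-2\tau},\qquad m=n^{2\tau+1},\qquad\eta=n^{-\tau(2\tau+2)}.$$
We have $(2k_i+2)H\le n^2$, $|L|(2M/w+1)\le3|L|Mn^{2\tau}\le m$ and $mH\le n^{2\tau+2}$. Both $n^2$ and $n^{2\tau+2}$ lie in $[h,h^{e(\tau)}]$. So these choices are admissible in Lemma 3.6, and
$$k_{i+1}+1\le n+1+4n^{2\tau^2+6\tau+2}\le n^{2\tau^2+6\tau+3}\le n^{5\tau^2}=n_{i+1}.$$
∎

## 4. Synthesis algorithms

### 4.1. Two-sided synthesis

For an integer $N\ge B$, define
$$\mathit{Reach}_N=\{v\in D:0\in C_N^v(\ell_{\rm in})\},\qquad \mathit{Safe}_N=\{v\in D\setminus\mathit{Reach}_N:C_N^v=C_{N+1}^v\}.$$
Let $\mathit{Unknown}_N$ be the rest of $D$. Since $(2N+4)H\le N^2$, Lemma 3.5(3) shows that all three sets are unions of $N^2$-faces. The following algorithm therefore computes them.

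> **Algorithm 1.** $\mathsf{TwoSided}(\mathcal A,G,N)$
>
> For each $N^2$-face $\sigma\subseteq D$:
> 1. pick a rational $v\in\sigma$ and compute $C_0^v,\dots,C_{N+1}^v$ by (1);
> 2. if $0\in C_N^v(\ell_{\rm in})$, add $\sigma$ to $\mathit{Reach}_N$;
> 3. otherwise, if $C_N^v=C_{N+1}^v$, add $\sigma$ to $\mathit{Safe}_N$;
> 4. otherwise, add $\sigma$ to $\mathit{Unknown}_N$.

**Theorem 4.1.** Let $\mathcal A$ be a bounded two-clock PTA with $d$ parameters, and let $\mathit{Reach}$ and $\mathit{Safe}$ be defined by tie-free runs.

1. *Soundness.* $\mathit{Reach}_N\subseteq\mathit{Reach}$ and $\mathit{Safe}_N\subseteq\mathit{Safe}$.
2. *Completeness.* Every real $v\in D$ lies outside $\mathit{Unknown}_N$ for all large $N$.
3. *Rate.* Let $h\ge B$ be an integer and $N\ge h^{e(d+3)}$. Then $\mathit{Unknown}_N$ contains no rational valuation of denominator at most $h$, and
$$\operatorname{vol}(\mathit{Unknown}_N)\le\frac{4\cdot3^{d+1}}{h}\operatorname{vol}(D).$$
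4. *Cost.* Two-sided synthesis is computable. For fixed $\mathcal A$, it takes time polynomial in $1/\varepsilon$.

*Proof.* The first inclusion of item 1 is immediate. If $v\in\mathit{Safe}_N$, the sequence $(C_k^v)_k$ is constant from $N$ on, so no $C_k^v(\ell_{\rm in})$ contains $0$. Item 2 is Proposition 3.7(1).

For item 3, let $v\in\mathit{Unknown}_N$. By Proposition 3.7(2) with $\tau=d+3$, there are $n\ge h$ and a form $f$ of height at most $n$ such that
$$0<|f(v)|<n^{-(d+3)}.$$
This is impossible if $v$ is rational with denominator at most $h$.

It also forces $f$ to be non-constant. Some parameter then has a coefficient of absolute value at least 1 in $f$, and ranges over an interval of length at least 1. So the inequality holds on at most a fraction $2n^{-(d+3)}$ of $D$. There are at most $(3n)^{d+1}$ forms of height at most $n$. The total fraction is therefore at most
$$\sum_{n\ge h}2\cdot3^{d+1}n^{-2}\le\frac{4\cdot3^{d+1}}{h} .$$

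For item 4, take $h=\max(B,\lceil4\cdot3^{d+1}/\varepsilon\rceil)$ and $N=h^{e(d+3)}$. For fixed $\mathcal A$, Lemma 2.1 lists the faces in time polynomial in $N$. The endpoints computed at line 1 are values of forms of height at most $N^2$, and there are polynomially many such forms. So the algorithm runs in time polynomial in $N$. ∎

Item 3 includes integer completeness, on both sides. By Example 3.1, the output size cannot in general be sublinear in $1/\varepsilon$.

### 4.2. Safe valuations

Theorem 4.1 does not decide safety emptiness, since $\mathit{Safe}$ may be non-empty and have volume zero. We now treat the valuations that lie close to a hyperplane of small height, by moving onto that hyperplane and using induction on the dimension.

Put $Z_N=D\setminus\mathit{Reach}_N$. By Lemma 3.5(1), these sets are closed. They decrease with $N$, and their intersection is $\mathit{Safe}$, which is therefore compact.

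An *$h$-polytope* is a subset of $D$ defined by non-strict inequalities $f\ge0$, with forms $f$ of height at most $h$. Define
$$E_{-1}=1,\qquad\tau_r=4dE_{r-1},\qquad E_r=e(\tau_r)\,E_{r-1}\quad(0\le r\le d),\qquad E=E_d .$$
Then $E_r=(80d^2)^{g+1}E_{r-1}^{2g+3}$. By induction $E_r\le(9d)^{(2g+3)^{r+1}-1}$, so
$$E\le(9d)^{(2g+3)^{d+1}}.\tag{3}$$

**Lemma 4.2.** Let $h\ge B$ and $0\le r\le d$ be integers, and let $N=h^{E_r}$. If an $h$-polytope $\Pi$ of dimension at most $r$ meets $Z_N$, then it contains a safe rational valuation of denominator at most $N^{4d}$.

*Proof.* We use induction on $r$. Take $v\in\Pi\cap Z_N$ and write $\tau=\tau_r$.

*Case 1: $\delta_v(n)\ge n^{-\tau}$ for all integers $n\in[h,h^{e(\tau)}]$.* By Proposition 3.7(2), $v\in\mathit{Safe}_N$. The $N^2$-face of $v$ then lies in $\Pi\cap\mathit{Safe}$. This set is closed, so it contains the closure of the face. By Lemma 2.1, any vertex of that closure has denominator at most $N^{4d}$.

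*Case 2: $0<|f(v)|<n^{-\tau}$ for some $n\in[h,h^{e(\tau)}]$ and some form $f$ of height at most $n$.* Put $N'=n^{E_{r-1}}$. Then $n\le N'\le N$, so $v\in Z_{N'}$. Let $\bar\sigma$ be the closure of the $N'^2$-face of $v$. Both $\Pi$ and $Z_{N'}$ are closed unions of $N'^2$-faces, so $\bar\sigma\subseteq\Pi\cap Z_{N'}$.

The form $f$ does not take both signs on $\bar\sigma$. Suppose it vanished at no vertex of $\bar\sigma$. By Lemma 2.1, we would have $|f|\ge N'^{-4d}=n^{-\tau}$ at every vertex. The same bound would hold at their convex combination $v$, a contradiction.

Hence the $n$-polytope $\Pi'=\Pi\cap\{f=0\}$ meets $Z_{N'}$. Since $f(v)\ne0$, its dimension is smaller than that of $\Pi$. For $r=0$ this is impossible, so only Case 1 occurs. For $r>0$, apply the induction hypothesis to $\Pi'$ with $n$ in place of $h$. It gives a safe valuation of denominator at most $N'^{4d}\le N^{4d}$. ∎

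**Theorem 4.3.** Let $\mathcal A$ be a bounded two-clock PTA with $d$ parameters, and let $\mathit{Safe}$ be defined by tie-free runs.

1. $\mathit{Safe}$ is compact and is a union of rational polytopes.
2. Either $\mathit{Safe}$ contains a rational valuation of denominator at most $B^{4dE}$, or every real valuation in $D$ reaches the goal within $B^E$ rounds.
3. For every integer $h\ge B$, each safe valuation is within $1/h$, in the maximum norm, of a safe rational valuation of denominator at most $h^{8dE}$.
4. Safety emptiness has the same answer over rational and over real valuations. It is decidable in 2-EXPSPACE, and in EXPSPACE when $d$ is fixed.

*Proof.* Compactness was noted above. By Theorem 4.1(1) and (2), $\mathit{Safe}$ is a union of faces. Being closed, it is the union of their closures. This proves item 1.

Item 2 is Lemma 4.2 with $\Pi=D$, $h=B$ and $r=d$.

For item 3, let $\Pi\subseteq D$ be a closed cube of side $1/h$, with vertices in $\frac1h\mathbb Z^d$, that contains the given valuation. It is an $h^2$-polytope and it meets every $Z_N$. Apply Lemma 4.2 with $h^2$ in place of $h$.

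For item 4, by item 2 it suffices to test every rational $v\in D$ of denominator at most $B^{4dE}$. By (3), such a $v$ has doubly exponentially many bits, and exponentially many when $d$ is fixed.

To test $v$, we build an ordinary timed automaton. Move all checks into the guards, evaluating those that concern a clock just reset. Add a third clock, reset by every edge, to detect zero delays. The control stores at most one *permitted* timeout $(\xi,f)$, which must satisfy $f(v)>0$. It chooses this timeout anew exactly on edges that follow a positive delay. All inequalities of the other timeouts are made strict.

This automaton reaches $\ell_{\rm fin}$ if and only if $v\in\mathit{Reach}$. After clearing denominators, its size is polynomial in those of $\mathcal A$ and $v$. Reachability in timed automata is in PSPACE [AD94], which gives the stated bounds. ∎

When ties are not needed to reach the goal, item 3 makes the rescaling proposed in [ALR26] quantitative. Run a sound and integer-complete reachability synthesis at every scale up to $h^{8dE}$. The grid points that it leaves out approximate a non-empty safe set within Hausdorff distance $1/h$.

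## 5. Limits of the approach

### 5.1. Ties

**Proposition 5.1.** There is a two-clock PTA with one parameter $p\in[1,2]$ whose goal is reachable, when all runs are counted, exactly if $p$ is rational with odd denominator. Consequently, a sound classification by finitely many polyhedra covers only finitely many points, even if soundness is required only at rational valuations.

*Proof.* Join $\ell_0$ and $\ell_1$ in both directions by edges with guard $x=p$ that reset $x$. Give both locations a loop with guard $y=1$ that resets $y$. Add an edge from $\ell_0$ to the goal with guard $x=p\wedge y=1$.

The goal is reachable exactly when $kp$ is an integer for some odd $k\geq 1$. The rationals with odd denominator and those with even denominator are both dense. So the answer is constant on no interval of positive length. ∎

### 5.2. More clocks

We return to tie-free runs.

**Proposition 5.2.** There is a three-clock PTA with one parameter $p\in[1,2]$ for which $\mathit{Safe}$ is non-empty and contains no rational number.

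*Proof.* The clocks are $x,y,u$. A first edge, with guard $0<y<1$, resets $x$ at a time $\theta$. A second, with guard $x>0\wedge y<1$, resets $u$ at a time $\omega$. Thus $0<\theta<\omega<1$.

From then on, the invariant is $x\le p\wedge y\le1\wedge u\le1$, and each clock is reset when it reaches its bound. So $x$ is reset at the times $\theta+kp$, while $y$ and $u$ delimit the *windows* $(j,j+\omega)$ for $j\in\mathbb N$. In a tie-free run, no reset happens while another clock is at its bound.

Call $k\ge1$ a *hit* of *type* $(k\bmod2,\ j\bmod2)$ if $\theta+kp\in(j,j+\omega)$. The finite control recognises hits and their types from the order of the resets. It enters the goal if one of the four types is absent from the first 73 hits.

*Rational values reach the goal.* Let $p=a/b$ in lowest terms, and choose $\omega<1/b$. The reset times of the three clocks lie in distinct cosets of $\frac1b\mathbb Z$, so there is no tie. The hits are given by $(k,j)=(nb,na)$ for $n\ge1$. They have at most two types, so the goal is reached.

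*The golden ratio $\varphi$ is safe.* Write $\|\cdot\|$ for the distance to the nearest integer. If $m$ is the integer nearest to $n\varphi$, with $n\ge1$, then
$$1\le|m^2-mn-n^2|\le\|n\varphi\|\,\big(\sqrt5\,n+\tfrac12\big).$$
So $\|n\varphi\|\ge1/(3n)$. Two hits $k<k'$ satisfy $\|(k'-k)\varphi\|<\omega$, hence $k'-k>1/(3\omega)$. The first 73 hits therefore span more than $24/\omega$ consecutive indices.

Choose a Fibonacci number $q$ with $6/\omega\le q<12/\omega$, and let $q'$ be the next one. Then $\gcd(q,q')=1$ and $|\varphi-q'/q|<1/q^2$. For any real $c$, the points $c+i\varphi \bmod 1$ with $0\le i<q$ lie within less than $1/q$ of the $q$ equally spaced points $c+iq'/q$. So they meet every open arc of length $\omega/2\ge3/q$.

An index $k$ is a hit with $j\equiv j_0\pmod2$ exactly when $(\theta+k\varphi-j_0)/2 \bmod 1$ lies in $(0,\omega/2)$. Increasing $k$ by 2 adds $\varphi$ to this quantity. Hence any $2q<24/\omega$ consecutive indices contain hits of all four types, and the goal is not reached. ∎

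The last result adds an encoding of counters by multiples of an irrational number, in the manner of Miller [Mil00].

**Proposition 5.3.** For four-clock PTAs with one parameter $p\in[1,2]$, it is undecidable whether $\mathit{Safe}$ contains a real valuation.

*Proof.* We reduce from the halting problem for two-counter machines [Min67]. The PTA begins by choosing between the automaton of Proposition 5.2 and the following simulation.

The clocks $y,u$ delimit windows as before. The clocks $x_1,x_2$ are first reset at times $0<\theta_1<\theta_2<\omega<1$. At each reset of $x_i$, the control selects its next period, enforced by a guard and an invariant. This period is $p$ to increment counter $i$, it is $3-p$ to decrement it, and it is $1$ otherwise. So when counter $i$ holds $c$, the clock $x_i$ is reset at times congruent to $\theta_i+cp$ modulo 1.

Instructions are executed one at a time. The control blocks if the reset that completes an increment falls in a window. It answers a zero test positively if the next reset of $x_i$ falls in a window. Every positive counter value was first attained by an increment that did not block, so these answers are correct in any tie-free run. The goal is entered when the machine halts.

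If the machine does not halt, then $\varphi$ is safe.

Suppose that it halts, with counters at most $c$. Rational values of $p$ reach the goal through the first branch. For irrational $p$, choose $\omega<\|np\|$ for all $1\le n\le c$, and choose $\theta_1,\theta_2,\omega$ so that $1,p,\theta_1,\theta_2,\omega$ are linearly independent over $\mathbb Q$. No increment blocks and no two resets coincide. The simulation is then a tie-free run to the goal, so $\mathit{Safe}$ is empty. ∎

## 6. Conclusion

### 6.1. Summary

For tie-free runs of bounded two-clock PTAs, backward analysis terminates at every real valuation, whatever the number of parameters. Reaching and safe valuations can be separated by polyhedra up to any prescribed volume, at a polynomial rate for each automaton. Rational valuations are dense in the safe set, and safety emptiness is decidable. Polyhedral separation fails with ties, rational witnesses fail with three clocks, and decidability over the reals fails with four.

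### 6.2. Future works

Our exponents are very large, and we have not implemented the algorithms. We do not know whether the exponent in Theorem 4.1 must grow with the number of locations, nor the exact complexity of safety emptiness.

Three further questions are not settled here. The first is whether the emptiness of $\mathit{Reach}$ is decidable in our setting; its volume can be approximated, but this does not tell whether it is zero. The second is whether the volume of the reaching valuations can be approximated for two clocks when ties are counted, which Proposition 5.1 does not exclude. The third is whether tie-free two-sided synthesis is possible with three clocks.
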